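# Dynamic Anonymization on a Fixed Schema: Optimal Result Intervals and Near-Optimal Bucketization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The statistical database of Xiao and Tao answers unlimited counting queries with intervals, and protects privacy through $m$-invariance. Under generalization, its shortest interval is NP-hard to find, and a heuristic is used. Under anatomy, its intervals are optimal only relative to an initial *bucketization* of the data. We strengthen both results, with the same privacy guarantee.

First, we compute the shortest generalization interval for a given bucketization in linear time, for any fixed number $\lambda$ of range predicates. For unrestricted $\lambda$ and a bucket with $k$ sensitive values, we come within $\lceil 2c_k\lambda\rceil$ groups of the optimum in polynomial time, where

$$c_k=1-\frac{1+\ln\ln k+o(1)}{\ln k}.$$

This expansion is optimal, given the NP-hardness of Unique Games and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

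Second, consider $n$ tuples with a fixed number $d$ of quasi-identifiers and a fixed sensitive domain. Given target lengths for a workload that some $m$-invariant database attains, we construct in expected polynomial time a database that meets every target up to $O(\log^d n)$. This holds for both anatomy and generalization. For $d\ge5$, an additive error of $o(\log^{d-4}n)$ is NP-hard.

**Keywords:** Privacy, Statistical Database, $m$-invariance, Approximation, Discrepancy

## 1. INTRODUCTION

A statistical database (StatDB) lets analysts count the individuals in a confidential table who meet given conditions. In the *dynamic anonymization* of Xiao and Tao [27], the server regroups the tuples for each query, and returns an interval that encloses the true count. The set of sensitive values in an individual's group never changes, which is what protects that individual.

Consider Table 1, where *Age* and *Zipcode* are quasi-identifier (QI) attributes and *Disease* is sensitive.

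| Name | Age | Zipcode | Disease |
|---|---|---|---|
| Ann | 30 | 10k | flu |
| Ben | 30 | 80k | gastritis |
| Cara | 50 | 70k | flu |
| Dan | 50 | 15k | gastritis |

**Table 1: A microdata table**

Query $Q_0$ counts the flu patients with *Age* in $[40,60]$ and *Zipcode* in [20k, 60k]. Under generalization, a group is represented by its bounding rectangle. The groups {Ann, Dan} and {Ben, Cara} both miss the query range, and give the answer $[0,0]$. The groups {Ann, Ben} and {Cara, Dan} give $[0,1]$, because the second rectangle crosses the range.

### 1.1 The Choice of Groups

Xiao and Tao find the best groups when anonymization is by anatomy. For generalization, they show that the problem is NP-hard once groups have three sensitive values, and propose the heuristic *G-Count*. It visits the sides of the query rectangle in a fixed order, forming as many groups as it can beyond each side.

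Its error can be linear in the table size $n$. Take $n/4$ copies of Table 1. For $Q_0$, *G-Count* starts with the side *Age* $<40$, pairs every Ann with a Ben, and ends with $[0,n/4]$. The optimal answer is still $[0,0]$.

### 1.2 The Choice of Buckets

The first anonymized table fixes, for each tuple, the sensitive values that will accompany it. This assignment is the *bucketization*. As noted in [27, Section 6.1], the optimality result for anatomy is conditional on it.

This choice can also cost a linear error. Suppose that a range contains one flu tuple and one gastritis tuple, while one flu tuple and one insomnia tuple lie outside. Counting gastritis in the range gives $[1,1]$ or $[0,1]$, depending on which flu tuple is assigned to gastritis. With $n/4$ copies, the two lengths become $0$ and $n/4$.

### 1.3 Contributions and Paper Organization

First, we solve the generalization problem exactly. The running time is linear for each fixed number $\lambda$ of range predicates, and its dependence on $\lambda$ is $2^{O(\lambda)}$ (Theorem 1). The Exponential Time Hypothesis (ETH) excludes $2^{o(\lambda)}$ (Theorem 2).

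Second, we determine how well the problem can be approximated when $\lambda$ is unrestricted. On a bucket with $k$ sensitive values, we lose at most $\lceil2c_k\lambda\rceil$ groups in polynomial time, however large the bucket is (Theorem 4). Here $c_3<0.36$, $c_{10}<0.48$, and

$$c_k=1-\frac{1+\ln\ln k}{\ln k}\pm O\!\left(\Big(\frac{\ln\ln k}{\ln k}\Big)^2\right).\tag{1}$$

We prove a lower bound with the same expansion, assuming the NP-hardness of Unique Games and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 3).

Third, we compete with all bucketizations. For a fixed number $d$ of QI attributes and a fixed sensitive domain, any attainable list of target lengths can be met up to $O(\log^d n)$, in either framework (Theorem 6). For $d\ge5$, lowering the exponent below $d-4$ is NP-hard (Theorem 5).

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 reformulates the generalization problem. Sections 5 and 6 treat the choice of groups and of buckets, respectively. Section 7 concludes.

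## 2. RELEVANCE TO PREVIOUS WORK

**Statistical Databases.** The closest work is [27], which builds on $m$-invariance [26]. We know of no later improvement of its optimality result for anatomy (Lemma 7 there) or its hardness result for generalization (Lemma 8). Differential privacy [7] gives a different guarantee, with noisy answers. We retain the adversary model of [27], which does not cover attacks that exploit the anonymization algorithm [25].

**Packing and Covering.** Section 4 leads to an intersection of $k$ polymatroids. Such problems are usually studied for their approximation ratio (see [11]), whereas interval lengths call for additive error. Our exact algorithm uses integer programming in few variables [12, 14] as a subroutine. Our approximation draws on greedy submodular covering [24] and on rounding followed by alteration [21]. It uses a selection rule designed for additive error.

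**Hardness of Approximation.** Hypergraph vertex cover is studied in [4, 6], and the leading term of (1), for unbounded $k$, follows from [6] and our encoding. For the finer terms, we use the pairwise independence method of Austrin and Mossel [2], with biased bits as in [1], and Trevisan's random sparsification [22]. Lemma 3 is an instance of that method, proved here in the form we need.

**Discrepancy.** Section 6 uses the bitwise rounding of Lovász, Spencer and Vesztergombi [13] and the box colorings of Bansal and Garg [3]. Amplifying a gap with a well-conditioned matrix is an idea of Charikar, Newman and Nikolov [5], who treat general set systems. We carry it out for boxes in fixed dimension. Lemma 5 is a real-weighted form of the box lower bound of [15], obtained through restricted invertibility as in [17].

## 3. PRELIMINARIES

The microdata $T$ has $n$ tuples, $d$ ordered QI attributes, and a sensitive attribute with $s$ possible values. A *$v$-tuple* is a tuple with sensitive value $v$. For a vector $y$, we write $y(S)=\sum_{j\in S}y_j$, and $|y|$ for the sum of all entries.

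### 3.1 Privacy Preserving StatDB

**Definition 1 (Bucketization / Decomposition).** Let $K$ be a set of $k\ge m$ sensitive values. A *bucket* with *signature* $K$ consists of $N$ tuples of each value in $K$, for some $N$. A *bucketization* $U$ partitions $T$ into buckets with distinct signatures. A *decomposition* of a bucket splits it into $N$ groups, each containing every value of $K$ once. □

A StatDB is *privacy preserving* if the partitions behind its answers are $m$-invariant. Equivalently, they all arise by decomposing the buckets of a single bucketization [27, Lemmas 4 and 6]. An adversary who knows everyone's identity and QI values then has confidence at most $1/m$ in any individual's sensitive value, after any number of queries [27, Corollary 1]. All our answers come from decompositions of one bucketization, so they inherit this guarantee.

### 3.2 Result Intervals

A query $Q$ restricts $\lambda$ QI attributes to intervals, which form a rectangle $R$, and has a predicate on the sensitive attribute. Its result interval is a sum of one interval per bucket. For a bucket $B$, let $\alpha$ be the number of values in $K$ that satisfy the predicate. Let $\beta_v$ be the number of $v$-tuples of $B$ in $R$, and put $\beta_{\min}=\min_{v\in K}\beta_v$.

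Under *anatomy*, by [27, Lemma 7], the shortest interval for $B$ has length

$$\max\{\beta(S)-\beta(S') : S,S'\subseteq K,\ |S|=|S'|=\alpha\}.\tag{2}$$

Under *generalization*, a group has *type 1* if its minimum bounding rectangle lies in $R$, *type 3* if that rectangle is disjoint from $R$, and *type 2* otherwise. A decomposition with $n_i$ groups of type $i$ has the *g-interval* $[\alpha n_1,\ \alpha(N-n_3)]$, of length $\alpha n_2$.

**Definition 2 (Excess / Length).** The *excess* of a decomposition is its $n_2$ minus the least possible $n_2$. For either framework, $\mathrm{len}_U(Q)$ is the length of the shortest result interval obtainable from $U$. □

## 4. THE LOAD TECHNIQUE

Following [27], a predicate $A\in[a,a']$ defines a lower *margin* $A<a$ and an upper margin $A>a'$. Denote the margins by $M_1,\dots,M_{2\lambda}$. A group has type 3 exactly when one margin contains all of it. We show that it suffices to decide how many groups each margin receives.

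**Definition 3 (Load).** For $v\in K$ and $S\subseteq[2\lambda]$, let $f_v(S)$ count the $v$-tuples of $B$ in $\bigcup_{j\in S}M_j$. A *load* is a vector $y\in\mathbb R_{\ge0}^{2\lambda}$ with $y(S)\le f_v(S)$ for all $v$ and $S$. The maximum of $|y|$ is denoted by $\nu^*$ over all loads, and by $\nu$ over integer loads. □

For Table 1 and $Q_0$, one unit on each *Zipcode* margin is a load, and $\nu=2$.

**Lemma 1.** *Every decomposition has $n_1\le\beta_{\min}$ and $n_3\le\nu$. From any integer load $y$, one can build in polynomial time a decomposition with $n_1=\beta_{\min}$ and $n_3\ge|y|$. Hence*

$$[\alpha\beta_{\min},\ \alpha(N-\nu)]\tag{3}$$

*is a g-interval, and it is contained in every other g-interval.*

*Proof.* A type-1 group uses one tuple of each value inside $R$, so $n_1\le\beta_{\min}$. Assign each type-3 group to a margin containing it, and let $y_j$ count the groups assigned to $M_j$. The groups assigned to $S$ contain $y(S)$ distinct $v$-tuples in those margins. Thus $y$ is a load, and $n_3\le\nu$.

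Conversely, give $M_j$ exactly $y_j$ slots. For each $v$, Hall's theorem fills all slots with distinct $v$-tuples from the corresponding margins. The $k$ tuples in a slot form a type-3 group. These groups use no tuple in $R$, so we can also form $\beta_{\min}$ groups of type 1. Equally many tuples of each value remain, and we group them arbitrarily. □

An optimal real load can be found in polynomial time. Indeed, by max-flow/min-cut, $y$ is a load exactly when, for each $v$, the $v$-tuples can supply $y_j$ units to every $M_j$, with each tuple dividing at most one unit among the margins containing it. This is a linear program of polynomial size.

## 5. GENERALIZATION-BASED STAT. DB.

We now fix a bucket and a query with $\lambda\ge1$. Section 5.1 computes the optimal interval, Section 5.2 proves lower bounds, and Section 5.3 gives the matching approximation.

### 5.1 Optimal Result Intervals

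A mixed-integer linear program with a fixed number of integer variables is solvable in polynomial time [12]. Luo [14, Theorem 1.1] gives a deterministic algorithm whose time, for $p$ integer variables, is $2^{O(p)}$ times a polynomial in the input length.

**Theorem 1.** *The optimal g-interval can be computed in time*

$$O(\lambda|B|)+2^{O(\lambda)}\big(k+\log^{O(1)}|B|\big).$$

*In particular, for fixed $\lambda$ and a given bucketization, a query is answered optimally in $O(n)$ time.*

*Proof.* Scan $B$ and count, for each $v$ and each set of margins, the $v$-tuples lying in exactly those margins. These counts yield $\beta_{\min}$ and all $f_v(S)$ in time $k2^{O(\lambda)}$. Then maximize $|y|$ over integer $y\ge0$ subject to $y(S)\le\min_v f_v(S)$. This program has $2\lambda$ variables, $4^\lambda$ constraints, and numbers at most $|B|$. Solve it by [14] and return (3). □

The linear bound for fixed $\lambda$ needs only the classical algorithm [12].

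### 5.2 Hardness of Computing Optimal Results

Let $\mathrm{ind}(\mathcal H)$ be the largest size of a vertex set containing no edge of a hypergraph $\mathcal H$. A *matching* is a family of disjoint edges.

**Lemma 2.** *Let $\mathcal H$ have vertex set $[\lambda]$ and nonempty edges, partitioned into matchings $E_1,\dots,E_k$. Suppose that all edges have size two, or that $E_k$ is empty. In polynomial time one can construct a bucket with signature $[k]$, and a query with $\lambda$ range predicates and $\alpha=1$, such that $\nu=2\,\mathrm{ind}(\mathcal H)$.*

*Proof.* Let $R=\{0\}^\lambda$. For each $e\in E_v$, put $|e|-1$ tuples of value $v$ at each of the points $\pm\mathbf 1_e$. For each vertex $j$ not covered by $E_v$, put one $v$-tuple at each of $\pm\mathbf 1_{\{j\}}$. Add tuples at the origin to make all values equally frequent.

No tuple is in both an upper and a lower margin, so the load constraints split into two identical systems. In each, value $v$ imposes exactly $y(e)\le|e|-1$ for $e\in E_v$, and $y_j\le1$ for uncovered $j$. Either hypothesis forces $y_j\le1$ for all $j$. The integer solutions are therefore the indicator vectors of independent sets. □

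By Lemma 1, the excess equals $(\beta_{\min}-n_1)+(\nu-n_3)$. On these instances, excess at most $\lceil2\gamma\lambda\rceil$ thus implies

$$\mathrm{ind}(\mathcal H)-\gamma\lambda-\tfrac12\ \le\ n_3/2\ \le\ \mathrm{ind}(\mathcal H).\tag{4}$$

The g-interval reveals $n_3$. Our lower bounds therefore also cover algorithms that return the interval of a decomposition without building it.

**Theorem 2.** *(a) Under ETH, the optimal g-interval cannot be computed in time $2^{o(\lambda)}|B|^{O(1)}$, even for $k=3$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, for no constant $\gamma<1$ does a polynomial-time algorithm have excess at most $\lceil2\gamma\lambda\rceil$ on all buckets.*

*Proof.* (a) Under ETH, maximum independent set in $p$-vertex graphs of maximum degree three has no $2^{o(p)}$-time algorithm [8, 9]. Subdivide every edge twice. The new graph has at most $4p$ vertices, and its independence number grows by the original number of edges. It is 3-edge-colorable: give distinct colors to the edges at each original vertex, and give each middle edge a color unused by its two neighbors. Apply Lemma 2.

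(b) For every $\varepsilon>0$, it is NP-hard to distinguish hypergraphs with $\mathrm{ind}\ge(1-\varepsilon)\lambda$ from those with $\mathrm{ind}\le\varepsilon\lambda$ [6]. (The edge size there is constant, and vertex weights are removed by duplication.) Put each edge in its own matching, add an empty matching, and use (4) with $\varepsilon<(1-\gamma)/2$. □

For fixed $k$, we use two further results.

**Unique Games.** An instance is a bipartite multigraph $(X,Y,E)$ with a permutation $\pi_e$ of $[q]$ on each edge. A labeling $\ell$ satisfies $e=(u,w)$ if $\ell(u)=\pi_e(\ell(w))$. Let (UG) denote the following statement: for every $\zeta>0$ there is a $q$ for which it is NP-hard to distinguish instances where a fraction $1-\zeta$ of the edges can be satisfied from those where at most a fraction $\zeta$ can. This is Khot's conjecture [10], and a proof is given in the recent preprint [18]. We keep it as an explicit hypothesis.

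**Low Influences.** The influence $\mathrm{Inf}_i(g)$ is the expected variance of $g$ when all coordinates but the $i$-th are fixed. Let $\mu'$ be a pairwise independent distribution on $\{0,1\}^r$ with full support and equal marginals. Draw $x^1,\dots,x^r\in\{0,1\}^q$ so that the columns $(x^1_i,\dots,x^r_i)$ are independent with law $\mu'$. By Mossel [16, Theorem 1.14], for every $\varepsilon>0$ there is a $\tau>0$, independent of $q$, such that each $g:\{0,1\}^q\to[0,1]$ with all influences at most $\tau$ satisfies

$$\mathbb E\prod_{j=1}^r g(x^j)\ \ge\ (\mathbb E g)^r-\varepsilon/2.\tag{5}$$

**Lemma 3.** *Assume (UG), and fix $r\ge3$ and a rational $\varepsilon\in(0,1)$. Given a distribution on $[\lambda]^r$, it is NP-hard to distinguish the following cases.*

- *Yes: some set of size $\lambda/(r-1)$ contains at least one entry of a random sample with probability at least $1-\varepsilon$.*
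- *No: every set $I\subseteq[\lambda]$ contains all entries with probability at least $(|I|/\lambda)^r-\varepsilon$.*

*Proof.* Put $\delta=1/(r-1)$. Let $\mu$ output the all-ones vector of $\{0,1\}^r$ with probability $\delta^2$, and a uniformly random unit vector otherwise. Each bit is 1 with probability $\delta^2+(1-\delta^2)/r=\delta$, and any two are both 1 with probability $\delta^2$. Thus $\mu$ is pairwise independent and never outputs zero.

Give $\{0,1\}^q$ the $\delta$-biased product measure. To *perturb* a string is to resample each bit independently with probability $\eta=\varepsilon/(4r)$. Perturbing a sample of $\mu$ gives a distribution $\mu'$ to which (5) applies, with some $\tau$. Take a Unique Games instance with $\zeta=\min\{\varepsilon/(2r),\ \varepsilon\eta\tau^2/8\}$.

Let $\lambda=|E|(r-1)^q$. The ground set contains $\deg(w)(r-1)^q\Pr[x]$ copies of each pair $(w,x)\in Y\times\{0,1\}^q$. These numbers are integers and sum to $\lambda$. A sample is drawn as follows.

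1. Pick $u\in X$ with probability proportional to its degree, and $r$ independent uniform edges $e_j=(u,w_j)$ at $u$.
2. Draw $x^1,\dots,x^r$ with independent columns from $\mu$, and perturb each string twice.
3. Output a uniform copy of $(w_j,\ x^j\circ\pi_{e_j})$ for each $j$.

Suppose that $\ell$ satisfies a fraction $1-\zeta$ of the edges. The copies of the pairs $(w,x)$ with $x_{\ell(w)}=1$ form a set of size $\delta\lambda$. A sample meets this set unless some $e_j$ is unsatisfied or a bit in column $\ell(u)$ is resampled. This has probability at most $r\zeta+2r\eta\le\varepsilon$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$. Given $I$, let $h_w(x)$ be the fraction of the copies of $(w,x)$ in $I$. Let $g_w(x)$ be the mean of $h_w$ over a perturbation of $x$, and put

$$G_u(x)=\mathbb E_{e=(u,w)}\,g_w(x\circ\pi_e).$$

Then $\mathbb E_u\mathbb E G_u=|I|/\lambda$. The sample lies in $I$ with probability $\mathbb E_u\mathbb E\prod_jG_u(x^j)$, where the columns now have law $\mu'$.

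Call $u$ *influential* if $\mathrm{Inf}_i(G_u)>\tau$ for some $i$, and give it such a label $i$. Influences are convex and at most 1. Hence at least a fraction $\tau/2$ of the edges $e=(u,w)$ have $\mathrm{Inf}_{\pi_e^{-1}(i)}(g_w)\ge\tau/2$.

Perturbation multiplies the Fourier terms of degree $j$ by $(1-\eta)^j$, so the total influence of $g_w$ is at most $\max_j j(1-\eta)^{2j}\le1/\eta$. Label $w$ at random among the at most $2/(\eta\tau)$ coordinates of influence at least $\tau/2$, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $\Pr[u\text{ influential}]\cdot\eta\tau^2/4$. Thus $u$ is influential with probability at most $\varepsilon/2$.

Applying (5) to the other $u$, the sample lies in $I$ with probability at least $\mathbb E_u(\mathbb EG_u)^r-\varepsilon$. Jensen's inequality finishes the proof. □

**Theorem 3.** *Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are numbers $c'_k$ with the expansion (1) such that, for every sufficiently large fixed $k$ and every $\gamma<c'_k$, no polynomial-time algorithm has excess at most $\lceil2\gamma\lambda\rceil$ on all buckets with $k$ sensitive values.*

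*Proof.* Put

$$L=\ln k,\quad r=\lfloor L/\ln L\rfloor,\quad t=\lfloor k/r^4\rfloor,\quad p=(2/t)^{1/r},\quad \varepsilon=1/(10tr^2).$$

Take an instance of Lemma 3, where we may assume that $\lambda$ exceeds any given constant. Draw $t\lambda$ independent samples, and make the entries of each sample an edge.

Call a vertex *heavy* if its degree exceeds $r^3t$. There are at most $\lambda/r^2$ heavy vertices. Delete all edges that meet them, obtaining $\mathcal H$. Each remaining edge meets at most $r(r^3t-1)\le k-2$ others. Greedy coloring therefore gives $k-1$ matchings, and Lemma 2 applies with $E_k$ empty.

In the Yes case, Markov's inequality shows that, with probability at least $0.9$, at most $\lambda/r^2$ samples miss the promised set. Remove that set and one vertex from each such sample. This gives

$$\mathrm{ind}(\mathcal H)\ge\Big(1-\frac1{r-1}-\frac1{r^2}\Big)\lambda.$$

In the No case, a set of size at least $p\lambda$ contains each sample with probability at least $2/t-\varepsilon\ge1/t$. It contains none with probability at most $e^{-\lambda}$. So, with probability at least $1-(2/e)^\lambda$, every such set contains a sample. An independent set of $\mathcal H$ contains no sample once its heavy vertices are removed. Hence

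$$\mathrm{ind}(\mathcal H)\le(p+1/r^2)\lambda.$$

By (4), an algorithm with $\gamma<c'_k:=1-1/(r-1)-p-2/r^2$ separates the two cases, which puts NP in BPP. Finally,

$$\frac1{r-1}=\frac{\ln L}{L}+O\Big(\frac{\ln^2L}{L^2}\Big),\qquad \ln p=-\frac{L-O(\ln L)}{r}=-\ln L+O\Big(\frac{\ln^2L}{L}\Big).$$

Thus $p=1/L+O(\ln^2L/L^2)$, and $c'_k$ has the expansion (1). □

### 5.3 Algorithm

Rounding an optimal real load down loses fewer than $2\lambda$ groups. To do better, we round it up and then withdraw selected units.

**Shortage and Gain.** Write a load as $b+x$, with $b$ integer and $x\in[0,1)^{2\lambda}$, and let $J=\{j:x_j>0\}$. For $H\subseteq J$, define

$$\sigma_v(H)=\max_{S\subseteq[2\lambda]}\big((b+\mathbf 1_H)(S)-f_v(S)\big),\qquad \Phi(H)=\sum_{v\in K}\sigma_v(H).$$

By the deficiency form of Hall's theorem, the *shortage* $\sigma_v(H)$ is the number of slots left empty by a maximum matching of the $v$-tuples. It is computable in polynomial time, and $b+\mathbf 1_H$ is a load exactly when $\Phi(H)=0$. The *gain* of $j\in H$ is $\Delta_j=\Phi(H)-\Phi(H\setminus\{j\})$, an integer between $0$ and $k$.

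**Lemma 4.** *For every $H\subseteq J$, we have $\Phi(H)\le\sum_{j\in H}(1-x_j)\Delta_j$.*

*Proof.* Fix $v$. Since $f_v$ is submodular, the sets attaining $\sigma_v(H)$ are closed under intersection. Let $S_v$ be the smallest. Each $j\in H\cap S_v$ belongs to every maximizer, so by integrality its removal from $H$ lowers $\sigma_v$ by one. As $b+x$ is a load,

$$\sigma_v(H)\le(\mathbf 1_H-x)(S_v)\le\sum_{j\in H\cap S_v}(1-x_j).$$

Sum over $v$, noting that each $j\in H$ lies in at most $\Delta_j$ of the sets $S_v$. □

> **Algorithm G-Round** $(B,Q)$
> 1. Compute an optimal real load, and round each entry down to a multiple of $1/(2\lambda)$.
> 2. Write the result as $b+x$, and set $H=J$.
> 3. While $\Phi(H)>0$, remove from $H$ an index $j$ that maximizes $\Delta_j^{1/x_j}$.
> 4. Apply Lemma 1 to $b+\mathbf 1_H$.

**Figure 1: The G-Round algorithm**

The algorithm runs in polynomial time. In particular, Line 3 only needs to compare the integers $\Delta_i^{2\lambda x_j}$ and $\Delta_j^{2\lambda x_i}$. To state its guarantee, put

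$$\theta_0=k(1+\ln k),\qquad \omega=\frac{1-k/\theta_0}{\ln\theta_0},\qquad c_k=1-\omega+\omega\ln\omega.$$

**Theorem 4.** *For every $k\ge2$, G-Round has excess at most $\lceil2c_k\lambda\rceil$. The numbers $c_k$ satisfy (1).*

*Proof.* We follow the potential

$$F(H,\theta)=\frac1\theta\Big(\sum_{j\in H}\theta^{x_j}-\Phi(H)\Big),$$

where $\theta$ starts at $\theta_0$ and is used only in the analysis. Before each removal, let $\rho=\max_{j\in H}\Delta_j^{1/x_j}$. Since $\Phi(H)>0$, Lemma 4 gives $\rho\ge1$. For $\theta\ge\rho$, it also gives

$$\frac{\partial F}{\partial\theta}=\frac1{\theta^2}\Big(\Phi(H)-\sum_{j\in H}(1-x_j)\theta^{x_j}\Big)\le0.$$

So replacing $\theta$ by $\min\{\theta,\rho\}$ does not decrease $F$. Removing the selected $j$ then changes $F$ by $(\Delta_j-\theta^{x_j})/\theta\ge0$.

At the end, $\Phi(H)=0$ and $\theta\ge1$, so $F\le|H|$. At the start, $\Phi(J)\le k\sum_{j\in J}(1-x_j)$ by Lemma 4. Writing $u_j=(1-x_j)\ln\theta_0$, we obtain

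$$|x|-|H|\ \le\ |x|-F(J,\theta_0)\ \le\ \sum_{j\in J}\big(1-\omega u_j-e^{-u_j}\big).$$

The function $1-\omega u-e^{-u}$ has maximum $c_k\ge0$, attained at $u=-\ln\omega$. The sum is therefore at most $2c_k\lambda$. Line 1 loses less than one unit in total, so the excess is an integer smaller than $2c_k\lambda+1$.

With $L=\ln k$, we have $\omega=L^{-1}(1+O(\ln L/L))$, which yields (1). □

## 6. CHOOSING THE BUCKETIZATION

We now optimize over all privacy preserving StatDBs. A *workload* is a list of queries $Q$, each with a rational *target* $\ell_Q$. The targets are *attainable* if some privacy preserving StatDB answers every listed $Q$ with an interval of length at most $\ell_Q$. By Section 3.1, this means that one bucketization $U$ has $\mathrm{len}_U(Q)\le\ell_Q$ throughout the list. Constants in this section depend on $d$ and $s$.

### 6.1 Hardness of Meeting the Targets

We first construct a point set on which local imbalances must accumulate in some box. We use the restricted invertibility theorem of Spielman and Srivastava [20]. For a matrix $\Pi$ with $C$ columns, it gives a set $P$ of at least $\lfloor\|\Pi\|_F^2/(4\|\Pi\|^2)\rfloor$ columns such that

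$$\|\Pi\xi\|_2^2\ge\frac{\|\Pi\|_F^2}{4C}\|\xi\|_2^2$$

for all $\xi$ supported on $P$. The set is found in deterministic polynomial time.

**Lemma 5.** *Fix $h\ge2$. For large $q$, one can find in time $q^{O(1)}$ a nonempty set $P\subseteq[q]^h$ such that every $\xi\in\mathbb R^P$ satisfies*

$$\max_{u\in[q]^h}\Big|\sum_{p\in P,\ p\le u}\xi_p\Big|\ \ge\ \Omega(\log^{h-1}q)\cdot\frac{\|\xi\|_2}{\sqrt{|P|}},$$

*where $p\le u$ is meant coordinatewise.*

*Proof.* Let $W$ be the $q\times q$ lower triangular matrix of ones. The left side is $\|W^{\otimes h}\xi\|_\infty$. The singular values of $W$ are

$$\Big(2\sin\frac{(2i-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi i},\qquad i\in[q].$$

There are $g=\Omega(q\log^{h-1}q)$ index vectors with $i_1\cdots i_h\le q$. Each gives a singular value of $W^{\otimes h}$ of at least $q^{h-1}/\pi^h$. Let $\Pi$ project orthogonally onto the span of the corresponding right singular vectors, so $\|\Pi\|=1$ and $\|\Pi\|_F^2=g$. Restricted invertibility gives $P$ with $|P|\ge\lfloor g/4\rfloor$ and

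$$\|W^{\otimes h}\xi\|_\infty^2\ \ge\ \frac1{q^h}\cdot\frac{q^{2h-2}}{\pi^{2h}}\cdot\frac{g}{4q^h}\|\xi\|_2^2\ =\ \frac{g|P|}{4\pi^{2h}q^2}\cdot\frac{\|\xi\|_2^2}{|P|}.$$

This is the claimed bound. To compute $P$, use a rational matrix within operator distance $q^{-2h}$ of $\Pi$, which affects only the constants. □

**Theorem 5.** *Fix $d\ge5$, $s=3$, $m=2$, and either framework. There is a $c>0$ for which it is NP-hard to distinguish the following cases, given $T$ and a list of queries.*

- *Yes: some bucketization $U$ has $\mathrm{len}_U(Q)=0$ for every listed $Q$.*
- *No: every bucketization $U$ has $\mathrm{len}_U(Q)\ge c\log^{d-4}n$ for some listed $Q$.*

*Proof.* An instance of three-dimensional matching is a set of triples in $[q]^3$. A triple $\tau$ covers the *elements* $(j,\tau_j)$, for $j=1,2,3$. By Petrank [19], there are constants $\kappa$ and $\varepsilon>0$ such that, with each element in at most $\kappa$ triples, it is NP-hard to distinguish instances having $q$ disjoint triples from those having at most $(1-\varepsilon)q$.

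A set of triples *violates* an element if it does not cover it exactly once. A set that violates $i$ elements has at least $q-i$ triples. Deleting the at most $\kappa i$ triples that meet violated elements leaves a matching. So, in the second case, every set violates at least $\varepsilon q/(\kappa+1)$ elements.

*The table.* Take $P$ from Lemma 5 with $h=d-3$, and use sensitive values $\mathsf a,\mathsf b,\mathsf c$. For each $p\in P$, create

- an $\mathsf a$-tuple at $(\tau,p)$ for each triple $\tau$;
- a $\mathsf b$-tuple at $(i\mathbf e_j,p)$ for each element $(j,i)$, where $\mathbf e_j$ is the $j$-th unit vector of $\mathbb R^3$.

Let $n_a$ and $n_b$ be the numbers of these tuples. At the origin, add $n_a+2n_b$ tuples of value $\mathsf a$, $n_a$ of value $\mathsf b$, and $n_a+n_b$ of value $\mathsf c$.

Exactly half of all tuples now have value $\mathsf a$. Every group has at least two tuples and at most one $\mathsf a$-tuple, so the only signatures are $\{\mathsf a,\mathsf b\}$ and $\{\mathsf a,\mathsf c\}$. For a bucketization, let $Z_p$ be the set of triples $\tau$ whose tuple $(\tau,p)$ is in the first bucket. The tuples at the origin make every choice of the sets $Z_p$ possible.

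*The queries.* For each element $(j,i)$ and each $u\in[q]^h$, count the $\mathsf b$-tuples whose $j$-th attribute equals $i$ and whose last $h$ attributes lie in $[1,u_1]\times\dots\times[1,u_h]$. Only the first bucket contributes, with $\alpha=1$. If $\xi^{j,i}_p$ is the number of triples of $Z_p$ covering $(j,i)$, minus one, then

$$\beta_{\mathsf a}-\beta_{\mathsf b}=\sum_{p\le u}\xi^{j,i}_p.$$

The length under anatomy is $|\beta_{\mathsf a}-\beta_{\mathsf b}|$, by (2). The length under generalization is at least as large, by (3) and $\nu\le N-\max\{\beta_{\mathsf a},\beta_{\mathsf b}\}$.

*The two cases.* If a perfect matching exists, take it as every $Z_p$. For a query on attribute $j$, pair each chosen $(\tau,p)$ with the $\mathsf b$-tuple at $(\tau_j\mathbf e_j,p)$. The two agree on all constrained attributes, so their group has type 1 or 3. All other tuples in the bucket have $j$-th attribute $0$, and form groups of type 3. Every length is thus zero, in both frameworks.

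Otherwise, every bucketization has $\sum_{j,i}\|\xi^{j,i}\|_2^2\ge|P|\varepsilon q/(\kappa+1)$. One of the $3q$ elements therefore has $\|\xi^{j,i}\|_2^2=\Omega(|P|)$. Lemma 5 gives a listed query of length $\Omega(\log^{d-4}q)$. Since $n=q^{O(1)}$, the theorem follows. □

### 6.2 Algorithm

We use the theorem of Bansal and Garg [3]: at most $n$ points in $\mathbb R^d$ can be colored by $\pm1$, in randomized polynomial time, so that every axis-parallel box has color sum $O(\log^dn)$ in absolute value. Coincident points are handled by first pairing them off with opposite colors. For fixed $d$, a coloring can be checked in polynomial time, so we may repeat until one succeeds.

**Definition 4 (Fractional Bucketization).** A *fractional bucketization* gives a weight $z_{t,K}\ge0$ to each tuple $t$ and each set $K$ of at least $m$ values that includes the value of $t$. The weights of each tuple sum to 1. For each $K$ there is an *integer* size $N_K$, equal to the total weight in $K$ of the $v$-tuples, for every $v\in K$. □

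A *box weight* $z(K,v,R')$ is the total weight in $K$ of the $v$-tuples in a possibly unbounded box $R'$. Ordinary bucketizations are the fractional ones with weights in $\{0,1\}$.

**Lemma 6.** *A fractional bucketization can be rounded, in expected polynomial time, to a bucketization with the same sizes $N_K$, changing each box weight by $O(\log^dn)$.*

*Proof.* Put $i_0=\lceil\log_2n\rceil$. Round each weight up or down to a multiple of $2^{-i_0}$, preserving the sum for each tuple. Box weights change by at most 1.

For $i=i_0,\dots,1$, suppose that all weights are multiples of $2^{-i}$. Each tuple has an even number of weights that are odd multiples. Pair up their signatures. For each value $v$ and pair $(K,K')$, take a coloring $\chi$ as above of the $v$-tuples using that pair. Add $2^{-i}\chi(t)$ to $z_{t,K}$, and subtract it from $z_{t,K'}$.

The weights remain nonnegative, keep their sum for each tuple, and become multiples of $2^{-i+1}$. There are $O(1)$ pairs of signatures, so each box weight changes by $O(2^{-i}\log^dn)$. After the last step, all weights are integers, and the total change is $O(\log^dn)$.

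The whole space is a box, so the number of $v$-tuples assigned to $K$ is $N_K\pm O(\log^dn)$. Moreover, $\sum_{K\ni v}N_K$ is the number of $v$-tuples in $T$. Moving $O(\log^dn)$ tuples of each value from overfull to underfull buckets restores all sizes. □

**Theorem 6.** *Fix $d$, $s$, and either framework. Given $T$, $m$, and a workload, an algorithm with expected polynomial running time either correctly reports that the targets are unattainable, or returns a bucketization $U$ with*

$$\mathrm{len}_U(Q)\le\ell_Q+O(\log^dn)\quad\text{for every listed }Q.$$

*Proof.* For a fractional bucketization $z$, a query, and a signature $K$, put

$$\beta_v=z(K,v,R),\qquad f_v(S)=N_K-z(K,v,R_S),$$

where the box $R_S$ is the complement of $\bigcup_{j\in S}M_j$. Define $\mathrm{len}^*_z(Q)$ by summing, over all $K$, the quantity (2) for anatomy, or $\alpha(N_K-\beta_{\min}-\nu^*)$ for generalization. This relaxation has three properties.

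1. *It is accurate.* For an ordinary bucketization, $\mathrm{len}^*\le\mathrm{len}\le\mathrm{len}^*+O(1)$, since $\nu\le\nu^*\le\nu+2d$.

2. *It is linear.* The condition $\mathrm{len}^*_z(Q)\le\ell_Q$ can be written with linear inequalities and $O(1)$ auxiliary real variables. Indeed, (2) and $-\beta_{\min}$ are maxima of linear functions. Also, $\nu^*$ may be replaced by $|y|$ for a variable load $y$, whose constraints are linear in $y$, $z$, and $N_K$.

3. *It is stable.* If the sizes stay fixed and box weights change by at most $D$, then $\mathrm{len}^*$ changes by $O(D)$. This is immediate for (2) and $\beta_{\min}$. For $\nu^*$, take an old load $y$ and put $y'_j=\max\{y_j-D,0\}$. For each $S$, either $y'(S)=0$ or $y'(S)\le y(S)-D$. So $y'$ is a new load, with $|y'|\ge|y|-2dD$. The reverse inequality follows by symmetry.

By property 2, finding a fractional bucketization that meets the targets is a mixed-integer program. Its only integer variables are the at most $2^s$ sizes $N_K$, so it is solvable in polynomial time [12]. If it is infeasible, property 1 shows that the targets are unattainable. Otherwise, round a solution by Lemma 6, and apply properties 3 and 1. □

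Once $U$ is chosen, each answer of length $\mathrm{len}_U(Q)$ takes $O(n)$ time, by the counts $\beta_v$ for anatomy and by Theorem 1 for generalization. The coloring algorithm is used as a black box. For $d\ge3$, substituting the one in [23, Proposition 8.2] lowers the exponent to $d-1/2$, in the computational model used there.

The method also applies when no workload is known.

**Corollary 1.** *Fix $d$, $s$, and either framework, and suppose that $T$ has a bucketization. In expected polynomial time one can build a privacy preserving StatDB whose longest interval, over all counting queries, exceeds the least possible value for such a StatDB by $O(\log^dn)$.*

*Proof.* The lengths for a query depend only on the sensitive values it accepts and on the tuples in each margin, where an unconstrained attribute has empty margins. There are thus at most $2^s(n+1)^{2d}$ classes of queries. List one from each class, and minimize a common target in the program of Theorem 6. □

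## 7. CONCLUSIONS AND FUTURE WORK

For a fixed schema, generalization admits optimal answers in linear time, as anatomy does. In both frameworks, the bucketization can be chosen to meet any attainable targets up to a polylogarithmic term. For unrestricted $\lambda$, the best polynomial-time excess is given by (1), under the hypotheses of Theorem 3.

Three questions remain. The best excess for small $k$, such as $k=3$, is unknown. The exponents in Theorems 5 and 6 differ by a constant. Finally, the constants in Theorem 6 grow at least exponentially with $s$, so large sensitive domains need another method. Our results are theoretical, and we have not evaluated the algorithms experimentally.
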